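# Horospherical Sliced Wasserstein Distance on Symmetric Space and Weight-Free Ridgelet Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horospherical sliced Wasserstein discrepancy compares probability measures on a Cartan–Hadamard manifold through the laws of Busemann functions. Bonet, Drumetz and Courty conjectured that it is a metric. We prove this on every simply connected symmetric space of nonpositive curvature, including hyperbolic space and the manifold of symmetric positive definite (SPD) matrices. The metric is complete and induces the Wasserstein topology. On balls, it controls the $p$-Wasserstein distance with the Hölder exponents that are optimal in Euclidean space. For bounded densities, we determine the optimal exponent on every such space when $p\ge2$, and on the SPD manifold for all $p$. On hyperbolic space of dimension at least four, the exponent for $p=1$ is strictly better than the Euclidean optimum. The main tool is a version of the Helgason–Fourier ridgelet transform whose neurons depend on Busemann functions alone.

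## 1. Introduction

Sliced optimal transport compares measures through their one-dimensional images, where transport reduces to sorting. On a Cartan–Hadamard manifold $X$ with origin $o$, such images are provided by Busemann functions. For $v$ in the unit sphere $\mathbb S\subset T_oX$, put

$$\Phi_v(x):=\lim_{t\to\infty}\big(t-\operatorname{dist}(x,\exp_o tv)\big),\qquad \mu_v:=(\Phi_v)_\#\mu .$$

For $1\le p<\infty$, the *horospherical sliced Wasserstein discrepancy* is

$$\mathrm{HSW}_p(\mu,\nu):=\Big(\int_{\mathbb S}W_p(\mu_v,\nu_v)^p\,dv\Big)^{1/p},$$

where $W_p$ is the Wasserstein distance and $dv$ is the uniform probability measure. Since $\Phi_v$ is 1-Lipschitz, $\mathrm{HSW}_p\le W_p$. This study concerns the reverse direction.

**Slicing on Euclidean Space.** On $\mathbb R^d$ we have $\Phi_v(x)=v\cdot x$, and the metric property is the Cramér–Wold theorem. Bonnotte (2013) bounded $W_p$ on a ball by a power of the sliced distance. Carlier et al. (2025) found the optimal power $1/d$ for $p=1$, and Zighem (2026) found it for all $p$. Park and Slepčev (2023) compared the case $p=2$ with the Sobolev norm of order $-(d+1)/2$ under density bounds.

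**Slicing on Curved Space.** Bonet et al. (2023) introduced $\mathrm{HSW}_p$ on hyperbolic space and asked whether it separates measures. Bonet et al. (2025) extended it to Cartan–Hadamard manifolds, conjectured that it does, and proved this for flat (pullback Euclidean) metrics. The survey of Nguyen (2025, Proposition 3.2) records the curved case as unknown. We know of no earlier Hölder bound of $W_p$ by $\mathrm{HSW}_p$ on a curved symmetric space.

**Ridgelet Transform on Symmetric Space.** Sonoda, Ishikawa and Ikeda (2022) expanded functions on a noncompact symmetric space in the neurons

$$\sigma(a\cdot\langle x,u\rangle-b)\,e^{\varrho\cdot\langle x,u\rangle},$$

where $\langle x,u\rangle$ is the vector-valued composite distance. Their idea is to pass to the Fourier variable of the bias and to match the result with the Helgason–Fourier inversion formula. We apply this idea to the test functions of a transport problem.

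### Contributions of This Study

For every simply connected symmetric space of nonpositive curvature, we prove:

1. a reconstruction formula without the weight $e^{\varrho\cdot\langle x,u\rangle}$, with bounds on its coefficients (Theorem 4.2);
2. the conjectured metric property, with completeness and topological equivalence to $W_p$ (Theorem 4.3);
3. Hölder comparisons with $W_p$, including a gain due to curvature (Theorem 4.4), and their optimality in the cases of Table 1 (Theorem 4.5).

**Remarks on the Scope.** The conjecture of Bonet et al. also concerns nonsymmetric manifolds and nearest-point projections onto geodesics, which we do not treat. In rank one, the separation of measures is close to Helgason's injectivity theorem for the horospherical transform on $L^1$. In higher rank, that transform records the joint law of the vector $\langle x,u\rangle$, whereas slices record only some of its one-dimensional marginals.

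### Notations

From now on, $X$ is a simply connected symmetric space of nonpositive curvature and dimension $d\ge2$. We write $B_R$ for the closed ball about $o$, $dx$ for the volume, and $\mathcal P_p(X)$ for the probability measures with finite $p$-th moment. We put $q:=\min\{p,2\}$ and denote its conjugate exponent by $q'$.

For $\eta=sv$ with $s\ge0$ and $v\in\mathbb S$, put $\Phi_\eta:=s\Phi_v$ and $e_\eta:=e^{i\Phi_\eta}$. Constants in $\lesssim$ may depend on $X,R,p$, orders of differentiation and fixed cutoff functions.

## 2. Slicing and Ridge Integral

### 2.1. Duality

For $g:\mathbb S\times\mathbb R\to\mathbb C$, consider the continuous network

$$\mathcal S[g](x):=\int_{\mathbb S}g(v,\Phi_v(x))\,dv .$$

If $\mathcal S[g]=f$ on a ball carrying $\mu$ and $\nu$, then

$$\Big|\int f\,d(\mu-\nu)\Big|\le\int_{\mathbb S}\sup_t|\partial_tg(v,t)|\;W_1(\mu_v,\nu_v)\,dv. \tag{1}$$

Thus we need a solution of $\mathcal S[g]=f$ with controlled derivative.

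### 2.2. How to Solve $\mathcal S[g]=f$

We follow the scheme of Sonoda et al. (2022). Below, $|\mathbb S|$ is the area of the sphere.

**Step 1.** Write the unknown in Fourier form:

$$g(v,t)=|\mathbb S|\int_0^\infty\Gamma(sv)\,e^{ist}s^{d-1}\,ds. \tag{2}$$

**Step 2.** Substitute $\eta=sv$, which gives $\mathcal S[g]=\int\Gamma(\eta)e_\eta\,d\eta$.

**Step 3.** Read off $\Gamma$ from an inversion formula. On $\mathbb R^d$, it is a multiple of the Fourier transform of $f$.

On a curved space of higher rank, Step 3 fails. The Helgason–Fourier waves are $e^{\varrho\cdot\langle x,u\rangle}e_\eta(x)$, and the weight is not a function of $\Phi_\eta$. Moreover, $\Phi_\eta$ is not differentiable in $\eta$ at singular directions, so the smooth calculus of Fourier integral operators is unavailable. We will replace the weight by frequency shifts into the Weyl chamber, expand the error again, and iterate.

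## 3. Harmonic Analysis on Symmetric Space

### 3.1. Composite Distance and Busemann Function

The facts in §§3.1–3.2 are standard (Helgason, 1984, Chs. I and IV; 2008, Chs. II–III; Eberlein, 1996, Ch. 2).

Write $X=\mathbb R^{d_0}\times X_1=G/K$, where $X_1$ is of noncompact type or a point, and $G$ acts on $\mathbb R^{d_0}$ by translations. We say that $X$ *has a Euclidean factor* if $d_0\ge1$. Let $\mathfrak a\subset\mathfrak p:=T_oX$ be maximal abelian, of dimension $r$, and identify it with its dual. Let $\mathfrak a^+$ be the open convex cone on which all positive roots $\alpha$ are positive. With multiplicities $m_\alpha$, put $\varrho:=\frac12\sum_{\alpha>0}m_\alpha\alpha\in\mathfrak a^+$.

Let $M$ be the centralizer of $\mathfrak a$ in $K$, and let $du$ be the invariant probability measure on $K/M$. In the Iwasawa coordinates $x=kn\exp(H)o$, the composite distance is $\langle x,kM\rangle:=H$. We abbreviate $\mathrm{Ad}(k)\lambda$ to $k\lambda$.

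**(F1)** The map $(\lambda,kM)\mapsto k\lambda$ identifies $\mathfrak a^+\times K/M$ with a set of full measure in $\mathfrak p$, whose points we write as $\eta=(\lambda,u)$. On this set, $d\eta=\pi(\lambda)\,d\lambda\,du$ with $\pi(\lambda)=\mathrm{const}\prod_{\alpha>0}\alpha(\lambda)^{m_\alpha}$. By Kostant's convexity theorem, $k\lambda\cdot k'\lambda'\le\lambda\cdot\lambda'$ for $\lambda,\lambda'\in\overline{\mathfrak a^+}$.

**(F2)** The composite distance is smooth, $|\langle x,u\rangle|\le\operatorname{dist}(o,x)$, and $\int e^{2\varrho\cdot\langle x,u\rangle}du=1$. For $\lambda\in\overline{\mathfrak a^+}$,

$$\Phi_{k\lambda}(x)=\lambda\cdot\langle x,kM\rangle .$$

At every point, the Hessian of $-\Phi_{k\lambda}$ has the eigenvalues $\alpha(\lambda)$ with multiplicities $m_\alpha$, together with $r$ zeros. The gradient $\nabla\Phi_v(x)$ is the unit vector whose ray is asymptotic to $\exp_otv$.

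We measure the least amount of curvature of a Busemann function by

$$n:=\min_{v\in\mathbb S}\operatorname{rank}\operatorname{Hess}\Phi_v .$$

Thus $n=0$ exactly when $X$ has a Euclidean factor, and $n=d-1$ in rank one.

### 3.2. Helgason–Fourier Transform

Let $P(\lambda)$ be the suitably normalized Plancherel density $|\mathbf c(\lambda)|^{-2}$, and put $P_*(\lambda):=\prod_{\alpha>0}(1+\alpha(\lambda))^{m_\alpha}$. Write $dP=P\,d\lambda\,du$ and $dP_*=P_*\,d\lambda\,du$ on $\mathfrak a^+\times K/M$.

**(F3)** For $f\in C_c^\infty(X)$, the transform

$$\widehat f(\eta):=\int_Xf(x)\,e^{\varrho\cdot\langle x,u\rangle}\overline{e_\eta(x)}\,dx$$

decreases rapidly, and

$$f(x)=\int\widehat f(\eta)\,e^{\varrho\cdot\langle x,u\rangle}e_\eta(x)\,dP(\eta),\qquad\|\widehat f\|_{L^2(dP)}=\|f\|_2 .$$

One chamber suffices because the integral over $u$ is Weyl invariant. The Laplacian $\Delta$ acts as multiplication by $-|\eta|^2-|\varrho|^2$.

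**(F4)** By the Gindikin–Karpelevich and Stirling formulas, $P$ is a product, over indivisible positive roots, of one-variable symbols of order $m_\alpha+m_{2\alpha}$ in $\alpha(\lambda)$. Hence $P+|\lambda\cdot\nabla P|\lesssim P_*$ on $\mathfrak a^+$.

### 3.3. Almost Orthogonality

The following lemma takes the place of smoothness in $\eta$.

**Lemma 3.1.** *For every $R>0$ and integer $j\ge0$, the following hold uniformly in $\eta,\eta'\in\mathfrak p$ and $v\in\mathbb S$.*

*(i) $\|\Phi_\eta-\Phi_{\eta'}\|_{C^j(B_R)}\lesssim|\eta-\eta'|$, and $|\nabla\Phi_\eta-\nabla\Phi_{\eta'}|\gtrsim|\eta-\eta'|$ on $B_R$.*

*(ii) For smooth $a$ supported in $B_R$,*

$$\Big|\int a\,e_{\eta'}\overline{e_\eta}\,dx\Big|\lesssim\|a\|_{C^j}(1+|\eta-\eta'|)^{-j}.$$

*(iii) The image of $\mathbf 1_{B_R}dx$ under $\Phi_v$ has density $\lesssim1$.*

See Appendix A.1 for the proof.

## 4. Sliced Wasserstein Distance on Symmetric Space

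### 4.1. Weight-Free Ridgelet Transform

Fix $R>0$ and a smooth real cutoff $\chi$ supported in $B_{R+1}$, with $\chi=1$ on $B_R$.

**Definition 4.1.** For $h\in C_c^\infty(\mathfrak a^+)$, put

$$\begin{aligned}
\varepsilon(H)&:=e^{\varrho\cdot H}-\int h(\zeta)e^{i\zeta\cdot H}d\zeta,\\
Q(\eta,\eta')&:=\int\chi(x)\,\varepsilon(\langle x,u'\rangle)\,e^{\varrho\cdot\langle x,u\rangle}e_{\eta'}(x)\overline{e_\eta(x)}\,dx,\\
TF(\eta)&:=\int Q(\eta,\eta')F(\eta')\,dP(\eta'),\\
JF(\lambda,u)&:=\frac1{\pi(\lambda)}\int_{\mathfrak a^+}h(\lambda-\lambda')F(\lambda',u)P(\lambda')\,d\lambda'.
\end{aligned}$$

The *weight-free ridgelet transform* $\mathcal R[f]$ is the function (2) with

$$\Gamma=\Gamma_f:=J\sum_{j\ge0}T^j\widehat f .$$

### 4.2. Reconstruction Formula

**Theorem 4.2.** *There is $h$, depending only on $X,R,\chi$, such that for every smooth $f$ supported in $B_{R+1}$ the series converges uniformly and*

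$$\mathcal S[\mathcal R[f]]=\int\Gamma_f(\eta)\,e_\eta\,d\eta=f\quad\text{on }B_R .$$

*Suppose that, for some $N\ge1$,*

$$\|\Delta^jf\|_\infty\le N^{2j}\qquad(0\le j\le d+1). \tag{3}$$

*Then $g=\mathcal R[f]$ satisfies, for $2\le\ell\le\infty$,*

$$\|\partial_tg\|_{L^\ell(\mathbb S\times\mathbb R)}\lesssim N^{d-(d-1)/\ell},\qquad\big\|\sup_t|\partial_tg|\big\|_{L^\ell(\mathbb S)}\lesssim N^{d-(d-2)/\ell}. \tag{4}$$

See Appendix A.2 for the proof.

### 4.3. Metric Property

**Theorem 4.3.** *If a finite signed Borel measure $\tau$ on $X$ has $\tau_v=0$ for almost every $v$, then $\tau=0$. For $1\le p<\infty$, $\mathrm{HSW}_p$ is a complete metric on $\mathcal P_p(X)$ and has the same convergent sequences as $W_p$.*

No assumption on supports or densities is made here. See Appendix A.3 for the proof.

### 4.4. Hölder Comparison

For $\beta\ge1$, put $\omega_\beta(s):=s^{1/\max\{p,\beta\}}$ if $\beta\ne p$, and $\omega_p(s):=(s\log(e+1/s))^{1/p}$.

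**Theorem 4.4.** *Probability measures $\mu,\nu$ on $B_R$ satisfy*

$$W_p(\mu,\nu)\lesssim\omega_\beta\big(\mathrm{HSW}_p(\mu,\nu)\big)$$

*with each of the following values:*

*(a) $\beta=2+(d-2)/q$;*

*(b) $\beta=1+(d-1)/q$, if both measures have densities at most $A$, in which case the constant also depends on $A$;*

*(c) $\beta=d+\frac12-\frac n4$.*

**Theorem 4.5.** *For each $R$ there is $A_0$ with the following property. If $W_p\lesssim\mathrm{HSW}_p^\gamma$ for all probability measures on $B_R$ with densities at most $A_0$, then*

$$\gamma\le\min\Big\{\frac1p,\frac2{d+1}\Big\}.$$

*If $X$ has a Euclidean factor, then also $\gamma\le q/(d+q-1)$.*

See Appendices A.4 and A.5 for the proofs. Together, the two theorems determine the supremum of admissible exponents in the following cases.

| Measures on $B_R$ | Space | Range of $p$ | Optimal exponent |
|---|---|---|---|
| all | with a Euclidean factor | $p=1$ | $1/d$ |
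| all | any | $p\ge(d+2)/2$ | $1/p$ |
| density $\le A$ | any | $p\ge2$ | $\min\{1/p,\ 2/(d+1)\}$ |
| density $\le A$ | with a Euclidean factor | $1\le p\le2$ | $\min\{1/p,\ p/(d+p-1)\}$ |

*Table 1. Optimal exponents, where $A\ge A_0$.*

## 5. Examples: Hyperbolic Space and SPD Manifold

### 5.1. Hyperbolic Space

In the Poincaré ball, $\Phi_v(x)=\log\frac{1-|x|^2}{|x-v|^2}$ and $n=d-1$.

**Corollary 5.1.** *On $\mathbb H^d$, and on every other noncompact symmetric space of rank one, $\mathrm{HSW}_p$ is a metric, and*

$$W_1\lesssim\mathrm{HSW}_1^{4/(3d+3)}\quad\text{on }B_R.$$

For $d\ge4$ this exponent exceeds $1/d$, so the same inequality is false on $\mathbb R^d$.

### 5.2. SPD Manifold

Equip the $m\times m$ SPD matrices, $m\ge2$, with the affine-invariant metric $\operatorname{tr}((x^{-1}dx)^2)$. Write $v=k\operatorname{diag}(\lambda)k^\top$ with $\lambda_1\ge\dots\ge\lambda_m$, and $k^\top xk=U\operatorname{diag}(z)U^\top$ with $U$ upper unitriangular. Then $\Phi_v(x)=\sum_i\lambda_i\log z_i$. The dimension is $m(m+1)/2$, and $\log\det x$ gives a Euclidean factor.

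**Corollary 5.2.** *On the SPD manifold, $\mathrm{HSW}_p$ is a metric, and*

$$W_1\lesssim\mathrm{HSW}_1^{2/(m(m+1))}\quad\text{on }B_R.$$

*This exponent is optimal, and every row of Table 1 applies.*

## 6. Discussion

We have shown that the laws of Busemann functions determine a measure on a symmetric space, with Hölder stability on balls at least as good as in the flat case. The constants depend on the radius, and we have not tracked this dependence.

**Comparison to Euclidean Slicing.** The use of ridge profiles in (1) follows Carlier et al. (2025) and Zighem (2026). From the latter we also take the multiscale inequality (10) and the interpolation between $L^2$ and $L^\infty$ bounds on profiles. The first and third examples in Appendix A.5 adapt Euclidean examples found there. The new ingredients are the removal of the weight and the curvature gain.

The gain has a geometric explanation. A hyperplane is a level set for two opposite directions, whereas two curved horospheres with opposite normals only touch. In the curved case, an oscillation is therefore seen by many more slices.

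**Comparison to Horospherical Networks.** The weighted transform of Sonoda et al. (2022) is global and has a closed form. Ours is local and is given by a series, but it uses only functions that slices can observe. The failure of smoothness that it has to accommodate is related to the theorem of Kloeckner (2010) that higher-rank spaces have no differentiable Hadamard compactification.

**Remaining Cases.** For $p=1$, the exponent $1/d$ is optimal if $n=0$ and is not optimal if $n\ge3$. We leave open the cases $n=1,2$, which require an irreducible factor $\mathbb H^2$, $\mathbb H^3$ or $SL(3,\mathbb R)/SO(3)$. Outside Table 1, we have not determined the exact exponents on curved spaces.

## References

- Ambrosio, L., Gigli, N., Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Bonet, C., Chapel, L., Drumetz, L., Courty, N. (2023). Hyperbolic sliced-Wasserstein via geodesic and horospherical projections. arXiv:2211.10066.
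- Bonet, C., Drumetz, L., Courty, N. (2025). Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. *JMLR* 26(32), 1–76.
- Bonnotte, N. (2013). *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud.
- Carlier, G., Figalli, A., Mérigot, Q., Wang, Y. (2025). Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint.
- Eberlein, P. (1996). *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press.
- Helgason, S. (1984). *Groups and Geometric Analysis*. Academic Press.
- Helgason, S. (2008). *Geometric Analysis on Symmetric Spaces*, 2nd ed. AMS.
- Kloeckner, B. (2010). Symmetric spaces of higher rank do not admit differentiable compactifications. *Math. Ann.* 347.
- Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* 86.
- Mohanty, P., Ray, S. K., Sarkar, R. P., Sitaram, A. (2004). The Helgason–Fourier transform for symmetric spaces II. *J. Lie Theory* 14.
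- Nguyen, K. (2025). An introduction to sliced optimal transport. arXiv:2508.12519.
- Park, S., Slepčev, D. (2023). Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.
- Sonoda, S., Ishikawa, I., Ikeda, M. (2022). Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason-Fourier analysis. *ICML*. arXiv:2203.01631.
- Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.

## Appendix A. Proofs

### A.1. Lemma 3.1 (Almost Orthogonality)

**Step 1 (upper bound).** Write $\eta=k\lambda$ and $\eta'=k'\lambda'$ with $\lambda,\lambda'\in\overline{\mathfrak a^+}$. By (F1), $|\lambda-\lambda'|\le|\eta-\eta'|$, and hence $|k\lambda-k'\lambda|\le2|\eta-\eta'|$. By (F2), $\|\Phi_{k'\lambda}-\Phi_{k'\lambda'}\|_{C^j(B_R)}\lesssim|\lambda-\lambda'|$. So we may assume $\lambda=\lambda'$.

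Write $\lambda=\lambda_0+\sum_it_i\theta_i$, where $\lambda_0\in\mathbb R^{d_0}$, $t_i\ge0$, and the $\theta_i$ generate the edges of the chamber of $X_1$. By (F2),

$$\Phi_{k\lambda}-\Phi_{k'\lambda}=\sum_it_i(\Phi_{k\theta_i}-\Phi_{k'\theta_i}).$$

The smooth function $(k,x)\mapsto\Phi_{k\theta_i}(x)$ descends to a smooth function on $K\theta_i\times X$, and $K\theta_i$ is a compact submanifold of $\mathfrak p$. With $z_i:=k\theta_i-k'\theta_i$, the $i$-th term therefore has $C^j(B_R)$ norm $\lesssim t_i|z_i|$. By (F1),

$$z_i\cdot z_l=2\theta_i\cdot\theta_l-k\theta_i\cdot k'\theta_l-k'\theta_i\cdot k\theta_l\ge0 .$$

Hence $t_i|z_i|\le|\sum_lt_lz_l|=|k\lambda-k'\lambda|$, which proves the upper bound.

**Step 2 (lower bound).** Let $A_{x,y}:T_xX\to T_yX$ send a vector to the vector of equal length with an asymptotic ray. Then $A_{o,x}\eta=\nabla\Phi_\eta(x)$, so these maps are uniformly Lipschitz for $x\in B_R$. The inverse of $A_{o,x}$ is $A_{x,o}$. The geodesic symmetry exchanging $o$ and $x$ conjugates one to the other, so their Lipschitz constants agree. This proves (i).

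**Step 3 (consequences).** For $\eta\ne\eta'$, the phase $(\Phi_{\eta'}-\Phi_\eta)/|\eta-\eta'|$ has bounded derivatives and gradient bounded below. Integrating by parts $j$ times gives (ii).

For (iii), take a smooth compactly supported $\chi_1\ge\mathbf 1_{B_R}$. Since $|\nabla\Phi_v|=1$, the image of $\chi_1dx$ has density

$$\int_{\Phi_v=t}\chi_1=\int_{\Phi_v<t}\operatorname{div}(\chi_1\nabla\Phi_v)\,dx\lesssim1 .\qquad\square$$

### A.2. Theorem 4.2 (Reconstruction Formula)

**Additional Notation.** Put $I:=[1/2,2]$ and $\delta:=\|\varepsilon\|_{C^{2d+4}(|H|\le R+1)}$. Call a positive function $w$ on $\mathfrak p$ *moderate* if

$$w(\eta)\le(1+|\eta-\eta'|)^{d+2}\,w(\eta')\quad\text{for all }\eta,\eta'.$$

For a bounded Borel function $F$, put

$$[F](\eta):=\sup_{b,t}\Big|\int_IF(s\eta)\,b(s)\,e^{ist}\,ds\Big| ,$$

where $t\in\mathbb R$, and $b\in C^1(\mathbb R)$ is supported in $I$ with $\|b\|_\infty+\|b'\|_\infty\le1$. This quantity retains cancellation along rays.

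**Step 1 ($\delta$ can be made arbitrarily small).** Fix $\zeta_0\in\mathfrak a^+$. The Taylor polynomials $p_j$ of $e^{(\varrho-i\zeta_0)\cdot H}$ satisfy $p_j(H)e^{i\zeta_0\cdot H}\to e^{\varrho\cdot H}$, locally uniformly with all derivatives. Each approximant is the Fourier transform of a distribution supported at $\zeta_0$. Mollifying this distribution at a small scale gives the required $h$.

**Step 2 (kernel estimates).** The shift $(\lambda,u)\mapsto(\lambda+\zeta_0,u)$ moves each point of $\mathfrak p$ by $|\zeta_0|$, and $P_*(\lambda)\lesssim\pi(\lambda+\zeta_0)$. Comparison with Lebesgue measure through (F1) gives

$$\sup_\eta\int(1+|\eta-\eta'|)^{-d-1}dP_*(\eta')<\infty. \tag{5}$$

For $s\in I$, a change of variables gives

$$TF(s\eta)=\int Q_s(\eta,\eta')F(s\eta')\,dP_*(\eta'),\qquad Q_s(\eta,\eta'):=\frac{s^rP(s\lambda')}{P_*(\lambda')}Q(s\eta,s\eta').$$

We claim that, with a constant independent of $h$,

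$$|Q|+|Q_s|+|\partial_sQ_s|\lesssim\delta\,(1+|\eta-\eta'|)^{-2d-3}. \tag{6}$$

Indeed, the amplitude in $Q(s\eta,s\eta')$ is independent of $s$ and has $C^{2d+4}$ norm $\lesssim\delta$. Differentiation in $s$ multiplies it by $i(\Phi_{\eta'}-\Phi_\eta)$, whose norm is $\lesssim|\eta-\eta'|$. Lemma 3.1(ii) on $B_{R+1}$ and (F4) give (6).

**Step 3 (convergence).** Let $w$ be moderate. By (5), (6) and Schur's test, $T$ multiplies each of

$$\|wF\|_{L^1(dP)},\qquad\|wF\|_{L^2(dP)},\qquad\sup w|F|,\qquad\sup w[F]$$

by at most $C\delta$, where $C$ is independent of $w$ and $h$. For the last quantity, exchange the integrals and absorb the $C^1$ function $s\mapsto Q_s(\eta,\eta')$ into $b$. Now fix $h$ with $C\delta\le1/2$. Then $\sum_jT^j\widehat f$ converges uniformly and in $L^1(dP)$.

Next, $Z:=\{\zeta/s:\zeta\in\operatorname{supp}h,\ s\in I\}$ is a compact subset of $\mathfrak a^+$. If $\lambda'\in\mathfrak a^+$ and $\lambda-\lambda'\in Z$, then $\pi(\lambda)\asymp P_*(\lambda')$. In the formula

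$$JF(s\lambda,u)=\int_{\mathfrak a^+}\frac{s^rh(s\lambda-s\lambda')P(s\lambda')}{\pi(s\lambda)}F(s\lambda',u)\,d\lambda',$$

the kernel and its $s$-derivative are therefore $\lesssim\mathbf 1_Z(\lambda-\lambda')$. Cauchy–Schwarz also gives

$$|JF(\lambda,u)|^2\pi(\lambda)\lesssim\int_{\mathfrak a^+}\mathbf 1_Z(\lambda-\lambda')|F(\lambda',u)|^2P(\lambda')\,d\lambda'.$$

Consequently, uniformly in moderate $w$,

$$\sup w|\Gamma_f|\lesssim\sup w|\widehat f|,\qquad\sup w[\Gamma_f]\lesssim\sup w[\widehat f],\qquad\|w\Gamma_f\|_{L^2(d\eta)}\lesssim\|w\widehat f\|_{L^2(dP)}. \tag{7}$$

**Step 4 (reconstruction).** Put $F:=\sum_jT^j\widehat f$, so that $F-TF=\widehat f$. The function $Q(\cdot,\eta')$ is the Helgason–Fourier transform of $\chi\,\varepsilon(\langle\cdot,u'\rangle)e_{\eta'}$. Apply the inversion formula to $f$ and to these functions; (5) and (6) justify Fubini's theorem. For $x\in B_R$, we obtain

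$$\begin{aligned}
f(x)&=\int F(\eta)\big(e^{\varrho\cdot\langle x,u\rangle}-\varepsilon(\langle x,u\rangle)\big)e_\eta(x)\,dP(\eta)\\
&=\iiint F(\lambda,u)h(\zeta)\,e^{i(\lambda+\zeta)\cdot\langle x,u\rangle}P(\lambda)\,d\zeta\,d\lambda\,du
=\int\Gamma_f(\eta)e_\eta(x)\,d\eta .
\end{aligned}$$

The last equality uses $\lambda+\zeta\in\mathfrak a^+$.

**Step 5 (bounds on $\Gamma_f$).** Assume (3), and put $\varphi:=(1-N^{-2}\Delta)^{d+1}f$. Then $\|\varphi\|_\infty\lesssim1$ and

$$\widehat f(s\eta)=\big(1+N^{-2}(s^2|\eta|^2+|\varrho|^2)\big)^{-d-1}\widehat\varphi(s\eta).$$

As a function of $s$, the first factor has $C^1(I)$ norm $\lesssim(1+|\eta|/N)^{-2d-2}$.

For admissible $b$, the Fourier transform $b^\sharp(t):=\int b(s)e^{-ist}ds$ satisfies $\|b^\sharp\|_1+\|b^\sharp\|_\infty\lesssim1$. Lemma 3.1(iii) gives

$$\Big|\int_I\widehat\varphi(s\eta)b(s)e^{ist}ds\Big|\lesssim\int_{B_{R+1}}|b^\sharp(\Phi_\eta(x)-t)|\,dx\lesssim(1+|\eta|)^{-1}.$$

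Put $w_N(\eta):=(1+|\eta|/N)^{d+1}$. The weights $w_N$, $(1+|\eta|)w_N$ and $(1+|\eta|/N)^{d+2}$ are moderate. Thus (7) and Plancherel's formula yield

$$|\Gamma_f|\lesssim(1+|\eta|/N)^{-d-2},\qquad[\Gamma_f]\lesssim\frac1{(1+|\eta|)w_N},\qquad\|w_N\Gamma_f\|_{L^2(d\eta)}\lesssim1. \tag{8}$$

**Step 6 (bounds on $g$).** The first bound in (8) allows differentiation of (2) under the integral. Choose $\psi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}s)=1$ for $s>0$. Taking $b(s)$ proportional to $s^d\psi(s)$, we get

$$|\partial_tg(v,t)|\lesssim\sum_j2^{j(d+1)}[\Gamma_f](2^jv)\lesssim\sum_j\frac{2^{jd}}{(1+2^j/N)^{d+1}}\lesssim N^d .$$

One-dimensional Plancherel gives

$$\|\partial_tg\|^2_{L^2(\mathbb S\times\mathbb R)}\lesssim\int|\Gamma_f|^2|\eta|^{d+1}d\eta\lesssim N^{d+1}.$$

Cauchy–Schwarz in $s$ gives

$$\int_{\mathbb S}\sup_t|\partial_tg|^2dv\lesssim\|w_N\Gamma_f\|_2^2\int_0^\infty\frac{s^{d+1}\,ds}{(1+s/N)^{2d+2}}\lesssim N^{d+2}.$$

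These are the cases $\ell=\infty$ and $\ell=2$ of (4). Hölder's inequality gives the others. $\square$

### A.3. Theorem 4.3 (Metric Property)

**Step 1 (injectivity).** We use analytic continuation in the spectral parameter, as in the $L^1$ theory of Mohanty et al. (2004). The continuous function $\Theta(\eta):=\int e_\eta\,d\tau$ vanishes almost everywhere, hence everywhere.

By (F2), $\int e^{2\varrho\cdot\langle x,u\rangle}d|\tau|<\infty$ for almost every $u$. For such $u$ and any $\lambda\in\mathfrak a^+$, the function

$$z\mapsto\int e^{(i\lambda+z\varrho)\cdot\langle x,u\rangle}d\tau(x)$$

is continuous on $0\le\operatorname{Re}z\le2$ and holomorphic inside. At $z=it$ with $t\ge0$, it equals $\Theta(\lambda+t\varrho,u)=0$. By Schwarz reflection it vanishes identically, and in particular at $z=1$.

Now integrate the inversion formula (F3) against $\tau$. Fubini's theorem applies because $\int e^{\varrho\cdot\langle x,u\rangle}du\le1$ and $\widehat f$ decreases rapidly. We get $\int f\,d\tau=0$ for every $f\in C_c^\infty(X)$, so $\tau=0$. The other metric axioms follow from those of $W_p$ and Minkowski's inequality.

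**Step 2 (topology).** For $a>0$, put

$$E_a(\mu):=\|(-\Phi_v(x)-a)_+\|_{L^p(d\mu\,dv)}.$$

Optimal couplings of the slices give $|E_a(\mu)-E_a(\nu)|\le\mathrm{HSW}_p(\mu,\nu)$. By concavity, $\Phi_v(\exp_oy)\le v\cdot y$. Hence $-\Phi_v(x)\ge\frac12\operatorname{dist}(o,x)$ on a cap of directions of fixed measure, and

$$\big\|(\tfrac12\operatorname{dist}(o,\cdot)-a)_+\big\|_{L^p(\mu)}\lesssim E_a(\mu)\le\big\|(\operatorname{dist}(o,\cdot)-a)_+\big\|_{L^p(\mu)}.$$

Let $(\mu_j)$ be Cauchy for $\mathrm{HSW}_p$. It is totally bounded, so the right inequality gives $\sup_jE_a(\mu_j)\to0$ as $a\to\infty$. By the left inequality, its $p$-th moments are uniformly integrable. Since balls are compact, the sequence is relatively compact for $W_p$ (Ambrosio et al., 2008, Proposition 7.1.5).

Every $W_p$-limit point is an $\mathrm{HSW}_p$-limit of the sequence, and is unique by Step 1. Thus $(\mu_j)$ converges in $W_p$. Together with $\mathrm{HSW}_p\le W_p$, this proves both remaining claims. $\square$

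### A.4. Theorem 4.4 (Hölder Comparison)

Put $\tau:=\mu-\nu$ and $D:=\mathrm{HSW}_p(\mu,\nu)$. We first show in each case that

$$\Big|\int f\,d\tau\Big|\lesssim N^\beta D \tag{9}$$

for all smooth $f$ supported in $B_{R+1}$ and satisfying (3).

**Step 1 (cases (a) and (b)).** Case (a) follows from (1), Hölder's inequality and the second bound in (4) with $\ell=q'$.

For (b), we use the interpolation argument of Loeper (2006). By Lemma 3.1(iii), the slices have densities $\lesssim A$. Their quantile functions $Y_0,Y_1$ therefore have difference quotients $\gtrsim1/A$. The same holds for $Y_\theta:=(1-\theta)Y_0+\theta Y_1$, so the law of $Y_\theta$ has density $\lesssim A$. Hence

$$\begin{aligned}
\Big|\int g(v,\cdot)\,d\tau_v\Big|&\le\int_0^1\mathbb E\big[|\partial_tg(v,Y_\theta)|\,|Y_1-Y_0|\big]d\theta\\
&\lesssim A^{1/q'}\|\partial_tg(v,\cdot)\|_{q'}W_q(\mu_v,\nu_v).
\end{aligned}$$

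Integrate in $v$ and use the first bound in (4).

**Step 2 (opposite waves).** For $a$ supported in $B_{R+1}$ and ranging over a bounded subset of $C^\infty$, we claim that

$$\Big|\int a\,e_{sv}\,e_{s'v'}\,dx\Big|\lesssim(1+s)^{-n/2}(1+|s-s'|)^{-d-2}\qquad(s,s'\ge0).$$

We may assume $s+s'\ge1$. Put $\Psi:=s\Phi_v+s'\Phi_{v'}$ and $c(x):=\nabla\Phi_v\cdot\nabla\Phi_{v'}$. The vector fields

$$V_\pm:=\frac{\nabla\Phi_v\pm\nabla\Phi_{v'}}{1\pm c}$$

satisfy $V_\pm\Psi=s\pm s'$, which is constant in $x$. Using a fixed smooth function of $c$, split $a$ into a part supported where $c\ge-1/2$ and a part supported where $c\le1/2$.

On the first part, integration by parts along $V_+$ gains any power of $s+s'$, which suffices. On the second part, if $|s-s'|\ge1$, integration by parts along $V_-$ gains $|s-s'|^{-d-2}$ and leaves an amplitude bounded in $C^\infty$. It remains to gain $\Lambda^{-n/2}$ for such an amplitude, where $\Lambda:=s+s'$ and $n\ge1$.

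The phase $\psi:=-\Psi/\Lambda$ is a convex combination of $-\Phi_v$ and $-\Phi_{v'}$, and one coefficient is at least $1/2$. By (F2) and compactness of the set of unit vectors in $\overline{\mathfrak a^+}$, the Hessian of $\psi$ has $n$ eigenvalues $\gtrsim1$ at every point. Use a partition of unity at a small fixed scale, with suitably rotated normal coordinates on each piece. After freezing $d-n$ coordinates, we have an integral over a ball of $\mathbb R^n$ on which $\operatorname{Hess}\psi\gtrsim1$.

Let $y_0$ minimize $|\nabla\psi|$ on that closed ball. Uniform convexity gives $|\nabla\psi(y)|\gtrsim|y-y_0|$. The region $|y-y_0|\lesssim\Lambda^{-1/2}$ contributes $O(\Lambda^{-n/2})$. On a smooth dyadic shell of radius $t\ge\Lambda^{-1/2}$, integrating by parts $n$ times gives $O(t^n(\Lambda t^2)^{-n})$. Summing over the shells proves the claim.

**Step 3 (case (c)).** Put $\Theta(\eta):=\int e_\eta\,d\tau$. Since $t\mapsto e^{ist}$ is $s$-Lipschitz,

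$$\int_{\mathbb S}|\Theta(sv)|\,dv\le sD .$$

Let $f_\eta:=\chi\overline{e_\eta}$. Step 2 bounds $\widehat{f_\eta}$. Applying (7) with the moderate weight $\eta'\mapsto(1+||\eta|-|\eta'||)^{d+2}$ gives

$$|\Gamma_{f_\eta}(\eta')|\lesssim(1+|\eta|)^{-n/2}\big(1+\big||\eta|-|\eta'|\big|\big)^{-d-2}.$$

Since $\tau$ is real, the reconstruction formula yields

$$|\Theta(\eta)|=\Big|\int f_\eta\,d\tau\Big|=\Big|\int\Gamma_{f_\eta}(\eta')\Theta(\eta')\,d\eta'\Big|\lesssim(1+|\eta|)^{d-n/2}D .$$

Using this pointwise bound for one factor of $|\Theta|^2$ and the spherical mean for the other,

$$\|\Theta/w_N\|_2^2\lesssim D^2\int_0^\infty\frac{(1+s)^{d-n/2}s^d}{(1+s/N)^{2d+2}}\,ds\lesssim D^2N^{2d+1-n/2}.$$

By (8), $|\int f\,d\tau|\le\|w_N\Gamma_f\|_2\|\Theta/w_N\|_2\lesssim N^{d+1/2-n/4}D$. This is (9).

**Step 4 (from test functions to transport).** Zighem (2026, Theorem 1.3) proved the following. If $\mu,\nu$ are probability measures on the unit ball of $\mathbb R^d$, $\kappa$ is a probability density supported in that ball, and $\kappa_j(y):=2^{jd}\kappa(2^jy)$, then

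$$W_p(\mu,\nu)^p\le\frac{10^p}2\sum_{j\ge0}2^{-jp}\|(\mu-\nu)*\kappa_j\|_{L^1}. \tag{10}$$

Identify $B_R$ with the unit ball by rescaled normal coordinates, which are bi-Lipschitz. Take $\kappa$ smooth and even. For $|\phi|\le1$, a fixed multiple of $\chi\cdot(\phi*\kappa_j)$ satisfies (3) with $N=2^j$. By (9) and duality,

$$\|\tau*\kappa_j\|_1\lesssim\min\{1,2^{j\beta}D\}.$$

For $0<D<1$, splitting the sum (10) where $2^{j\beta}D\approx1$ gives $W_p^p\lesssim\omega_\beta(D)^p$. The case $D=0$ is immediate, and for $D\ge1$ we use $W_p\le2R$. $\square$

### A.5. Theorem 4.5 (Optimality)

**Step 1 (a common background).** Let $\vartheta$ be the normalized volume on $B_R\setminus B_{R/2}$. For $|t|\le R/4$, the level set $\{\Phi_v=t\}$ contains $\exp_otv$. It is connected and unbounded, since its product with $\mathbb R$ is diffeomorphic to $X\cong\mathbb R^d$. It therefore meets the sphere of radius $3R/4$. Since $|\nabla\Phi_v|=1$ and the Hessian is uniformly bounded, its area inside the annulus is $\gtrsim1$. Thus $\vartheta_v$ has density $\gtrsim1$ on $[-R/4,R/4]$.

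Let $\tau$ be a real measure of total mass zero on $B_{R/4}$, with density bounded by a constant small enough that $m:=\tau_+(X)\le1/2$. Put

$$\mu:=\tau_++(1-m)\vartheta,\qquad\nu:=\tau_-+(1-m)\vartheta,\qquad F_v(t):=\tau\{\Phi_v\le t\}.$$

The densities of $\mu,\nu$ are at most some $A_0=A_0(X,R)$. The linear interpolation from $\mu_v$ to $\nu_v$ solves the continuity equation with flux $F_v$, and its density is $\gtrsim1$ wherever $F_v\ne0$. The Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1) gives

$$\mathrm{HSW}_p(\mu,\nu)^p\lesssim\int_{\mathbb S}\int_{-R/4}^{R/4}|F_v(t)|^p\,dt\,dv. \tag{11}$$

**Step 2 (small mass).** Let $\tau$ be $m$ times the difference of the normalized volumes of two fixed disjoint closed balls in $B_{R/4}$. Mass $m$ must travel a fixed distance, so $W_p\gtrsim m^{1/p}$. By (11), $\mathrm{HSW}_p\lesssim m$. Letting $m\to0$ gives $\gamma\le1/p$.

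**Step 3 (random oscillation).** In normal coordinates, choose $\asymp N^d$ disjoint balls of radius $1/N$ in $B_{R/4}$, with centers $y_i$. Fix a small nonzero real smooth $\psi$ supported in the unit ball, with $\int\psi=0$. For independent uniform signs $\epsilon_i$, put

$$\phi(y):=\sum_i\epsilon_i\psi(N(y-y_i)),\qquad\tau:=\phi\,dy .$$

Testing against $\phi/N$ gives $W_p\ge W_1\gtrsim1/N$ for every choice of signs.

Only balls meeting $\{\Phi_v=t\}$ contribute to $F_v(t)$, each by $O(N^{-d})$. They lie in a slab $|\Phi_v-t|\lesssim1/N$, so there are $O(N^{d-1})$ of them by Lemma 3.1(iii). Khintchine's inequality gives

$$\mathbb E|F_v(t)|^p\lesssim N^{-p(d+1)/2}.$$

By (11), some choice of signs has $\mathrm{HSW}_p\lesssim N^{-(d+1)/2}$. Hence $\gamma\le2/(d+1)$.

**Step 4 (oscillation along a Euclidean factor).** By Step 3 we may assume $p\le2$. Let $v_0$ be a unit vector in the Euclidean factor and let $y$ be the corresponding coordinate, so that $\Phi_{\pm v_0}=\pm y$. Fix a small nonzero smooth $\chi_0\ge0$ supported in $B_{R/4}$, and put

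$$\tau:=N^{-1}\partial_y(\chi_0\sin Ny)\,dx .$$

Testing against $N^{-1}\cos Ny$ gives $W_1\ge N^{-1}\int\chi_0\sin^2(Ny)\,dx\gtrsim1/N$ for large $N$.

One integration by parts and Lemma 3.1(ii) give, for $s>0$,

$$\Big|\int F_v(t)e^{ist}dt\Big|=\frac1s\Big|\int e_{sv}\,d\tau\Big|\lesssim\frac1N\sum_\pm(1+|sv\pm Nv_0|)^{-d-1}.$$

We have $|sv\pm Nv_0|\ge\max\{|s-N|,\ N|v\pm v_0|/2\}$. Since $F_v$ is real, Plancherel's formula yields

$$\|F_v\|_2\lesssim N^{-1}\sum_\pm(1+N|v\pm v_0|)^{-d}.$$

As $p\le2$, (11) now gives $\mathrm{HSW}_p\lesssim N^{-1-(d-1)/p}$. Hence $\gamma\le p/(d+p-1)$. $\square$
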